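\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\T}{T_{\mathit{end}}}
\newcommand{\qo}{\vec{q}}

\title{Multi-Agent Path Finding with Deadlines on Random Grids:\\ A Threshold at Oriented Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Agent Path Finding with Deadlines (MAPF-DL) was introduced together with a benchmark in which grid cells are blocked at random and agents have almost no time to spare. We ask how many agents can succeed on such a map. Consider a grid of side $n$ and dimension $k\ge2$ whose cells are blocked independently with probability $q$. Let $\qo$ and $q_c$ be the values of $q$ at which oriented and ordinary percolation cease. For $\qo\le q<q_c$ and deadlines $\T\to\infty$, we prove that with high probability only $o(n^k)$ agents with $o(\T)$ spare time steps can succeed, even if their starts and goals are chosen after seeing the map. The threshold is exact: for $q<\qo$ and $\T\le n/4$, $\Theta(n^k)$ suitably placed agents succeed with no spare time step. For $k=2$, $q<\qo$, and most deadlines between $n$ and $3n/2$, a constant fraction of up to $n^2$ randomly placed agents with at most two spare time steps can succeed. The upper bound is proved by planting shortcuts in the map and locating them again with congestion tolls.
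\end{abstract}

\section{Introduction}

Robots that must leave an area before a hazard arrives, or deliver goods before a truck departs, share a cluttered floor and have little time to give way to each other. Multi-Agent Path Finding (MAPF) is the standard model for planning their motion \cite{Stern19}. Ma et al.\ \cite{Ma18} introduced the variant MAPF-DL, which asks for a largest set of agents that can reach their goals by a common deadline $\T$. They proved it NP-hard and designed optimal solvers. Their benchmark consists of $n\times n$ grids in which each cell is blocked with probability 20\%. The deadline is $5n/4$, and each agent has a \emph{slack} (the deadline minus the distance from its start to its goal) of at most two. This raises a question about the instances themselves: How many agents can meet such a tight deadline, and does the choice of 20\% matter?

Existing guarantees for MAPF do not answer it. On grids without obstacles, all agents can be routed within a constant factor of the largest distance \cite{Demaine19,Yu18}. The factor is at most $1.5+o(1)$ for random agents of moderate density, also among certain regularly spaced obstacles \cite{Guo22}. These results allow delays proportional to the distance. The same is true of routing along the many disjoint crossings of a percolating map \cite{Franceschetti07}. Aldous \cite{Aldous07} showed that the rescaled optimal cost of a multi-commodity flow on a lattice with random quadratic costs has a limit, but did not study whether dense traffic can keep to shortest paths.

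More is known about individual shortest paths. In first-passage percolation and related models, the threshold of oriented percolation decides whether they can be asymptotically as short as the Manhattan distance \cite{DurrettLiggett81,BergKesten93,GaretMarchand04}. This does not by itself restrict MAPF-DL, where slack is measured from the true distance. In the plane with continuous edge weights, long shortest paths from one source cover a vanishing fraction of the lattice \cite{Ahlberg22,Dembin24}. The closest result is a recent preprint that rules out doubly infinite shortest paths for planar non-atomic weights under a moment condition \cite{OpenAI26}. It implies that few cells lie in the middle of any long shortest path in that model. These results cover neither maps with blocked cells, where ties abound, nor dimensions above two.

We thus study MAPF-DL on $k$-dimensional grids of side $n$ with blocking probability $q$. Let $\qo$ and $q_c$ be the values of $q$ at which oriented and ordinary site percolation cease. Numerical estimates are $\qo\approx0.295$ and $q_c\approx0.407$ for $k=2$, and $\qo\approx0.565$ and $q_c\approx0.688$ for $k=3$. We prove that the following statements hold with high probability.
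\begin{itemize}
\item Let $k\ge2$ and $\qo\le q<q_c$. For every $\delta>0$ there is an $\varepsilon>0$ such that, in every instance with $\T\ge1/\varepsilon$, at most $\delta n^k$ agents with slack at most $\varepsilon\T$ can succeed (Theorem~\ref{thm:upper}). So traffic of any fixed positive density needs slack \emph{linear} in the deadline. This is our main result, and it includes the critical case $q=\qo$.
\item Let $k\ge2$, $q<\qo$, and $\T\le n/4$. Then some instance has $\Theta(n^k)$ successful agents with slack zero (Theorem~\ref{thm:convoy}).
\item Let $k=2$ and $q<\qo$. For most deadlines in $[n,3n/2]$, a constant fraction of up to $n^2$ randomly placed agents with slack at most two can succeed (Theorem~\ref{thm:bench}).
\end{itemize}
The value 20\% lies on the favorable side, since $\qo\ge1/4$ for $k=2$ \cite{Liggett95}. All results are asymptotic, and our constants are far too weak to predict experiments on small grids.

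\section{MAPF-DL on Random Grids}

This section fixes the model and lists the published results that we use.

\subsubsection*{Problem Definition}

Let $V=\{1,\dots,n\}^k$, where two cells are adjacent iff their Manhattan distance is one. Each cell is \emph{blocked} with probability $q$ and \emph{free} with probability $p=1-q$, independently. The \emph{map} $\omega$ is the set of free cells, and $d_\omega$ is the distance in the graph that it induces.

A MAPF-DL instance on $\omega$ has an integer deadline $\T$ and agents $a_1,\dots,a_M$. Agent $a_i$ has a start $s_i$, a goal $g_i$, and slack $\T-d_\omega(s_i,g_i)\ge0$. A \emph{solution} selects some agents, called \emph{successful}, and takes each of them from its start at time $0$ to its goal at time $\T$. In each step an agent waits or moves to an adjacent free cell. No two successful agents may occupy one cell at the same time or exchange cells in one step. As in \cite{Ma18}, the other agents are removed at time $0$.

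A \emph{path} $\pi$ is a sequence of distinct cells in which consecutive cells are adjacent. Its length $|\pi|$ is its number of moves, and it is free iff all its cells are. Its \emph{waste} is $|\pi|$ minus the Manhattan distance between its ends. A path with waste zero is \emph{monotone}, and any other path has waste at least two. A path is \emph{oriented} iff every move increases a coordinate. The \emph{level} of a cell is the sum of its coordinates. Diameters refer to the maximum norm, and $Q_v(r)$ is the cube of radius $r$ around $v$ in that norm. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $k$ and $q$.

\subsubsection*{Facts from Percolation Theory}

Block the cells of all of $\mathbb Z^k$ in the same way. Then $q_c$ is the supremum of all $q$ for which an infinite free path exists with positive probability, and $\qo$ is the same supremum for oriented paths.

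\begin{itemize}
\item[(F1)] Let $\theta_m$ be the probability that a given cell starts a free oriented path of length $m$. If $q\ge\qo$, then $\theta_m\to0$. If $q>\qo$, then $\theta_m\le Ce^{-cm}$. The critical case is due to \cite{BezGrimmett90,BezGray94}; see \cite[Remark~4.6 and Eq.~(20)]{Hartarsky21}.
\item[(F2)] Call a cube of side $r$ \emph{good} iff the graph induced by its free cells has a component that touches all its faces and has no other component of diameter at least $r/10$. Let $\varphi_r$ be the probability that it is not good. If $q<q_c$, then $\varphi_r\le Ce^{-cr}$ \cite{Penrose96}.
\item[(F3)] If $q<\qo$, the probability that none of $z$ given cells on one level starts an infinite free oriented path is at most $e^{-cz}$ \cite[Theorem~4.3]{Hartarsky21}.
\item[(F4)] Let $k=2$ and $q<\qo$, and call $x-y$ the \emph{offset} of the cell $(x,y)$. Let $\rho_t$ be the largest offset on level $t$ reached by a free oriented path that starts on level $0$ with offset at most $0$. There is an $\alpha\in(0,1]$ such that $\Pr(|\rho_t-\alpha t|>\gamma t)\le Ce^{-ct}$ for every $\gamma>0$, where $c$ and $C$ also depend on $\gamma$ \cite{Durrett84,DurrettSchonmann87}.
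\end{itemize}

\section{Maps with Many Obstacles}

This section proves the upper bound. Throughout it, $k\ge2$, $\qo\le q<q_c$, and $0<\delta\le1/2$.

The idea is as follows. A large solution with little slack fills the map with shortest paths. These paths are crooked, so in many places we could shorten them by freeing a few cells. We do so in a sparse set of such places. The shortcuts attract more traffic than they can carry, and so optimal congestion tolls reveal a fixed fraction of them. There are thus many ways to modify the map and few ways to undo a modification, which means that the original map was unlikely.

Planting shortcuts goes back to van den Berg and Kesten \cite{BergKesten93}, and the counting resembles Kesten's pattern theorem \cite{Kesten63}. Aldous \cite{Aldous07} also reduces a flow problem to a small family of demands. The step that we believe to be new is the use of tolls to recover the modifications.

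We choose the following parameters in order, taking $m$, $h$, and $K$ to be the smallest positive integers with the stated properties. None of them depends on $n$.
\begin{itemize}
\item[(P1)] By (F1), choose $m$ with $2^k\theta_m\le\delta/200$. Put $\beta=\delta/(32m)$.
\item[(P2)] Put $R=h^2+1$, $r=\lceil h^{1/(2k)}\rceil$, and $\lambda=(8r+1)^k=O(\sqrt h)$. By (F2), choose $h$ with
\[
8k\lambda\le\beta h\qquad\text{and}\qquad R^k(\varphi_{2r+1}+\varphi_{8r+1})\le\delta/200 .
\]
In particular, $R>h\ge256km\lambda/\delta$.
\item[(P3)] Put $A=R^{2k+1}$, $\eta=\bigl(\beta e^{-2}(p/2)^A\bigr)^A$, and $\kappa=\eta/(2(2R)^k)$.
\item[(P4)] Choose $K\ge\max\{60,R^k\}$ with $\ln(16e\,2^kK^{2k+1}/\delta)\le\kappa K/2$. Put $L=K^2$.
\item[(P5)] Put $\varepsilon=\min\{1/(4L),\ \kappa/4,\ (\delta/100)^2(5R)^{-2k}\}$.
\end{itemize}
We assume that $n\ge1/\varepsilon$.

\subsection{Bundles and Shortcuts}

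A \emph{bundle} is a multiset of $N=\lceil\delta n^k/(8K)\rceil$ shortest paths of $\omega$, each with $L$ cells, such that no cell lies on more than $K$ of them. We give each path weight $1/K$. The \emph{load} of a cell, which is the total weight through it, is then at most one. The \emph{demand} of a bundle is the multiset of the $N$ pairs of ends of its paths.

We tile $\{1,\dots,R\lfloor n/R\rfloor\}^k$ with $b=\lfloor n/R\rfloor^k$ cubes of side $R$, called \emph{boxes}. Each box has local coordinates in $\{0,\dots,h^2\}$. A cell is a \emph{street cell} iff at least one of its local coordinates is divisible by $h$. A box has at most $k(h+1)R^{k-1}\le2kR^k/h$ street cells, and they include its surface.

Any two street cells of a box are joined by a path of street cells of that box with waste at most $2kh$. Indeed, from either cell, at most $kh/2$ moves along street cells round all local coordinates to multiples of $h$. The two rounded cells are then joined by changing one coordinate at a time.

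Freeing a cell could join parts of the map that were far apart. The next definitions exclude this. A free cell $u$ is \emph{large} iff a free path leads from $u$ to the surface of $Q_u(r)$. A cell $v$ is \emph{regular} iff (1) $Q_v(4r)\subseteq V$, (2) $Q_v(r)$ contains a large cell, and (3) any two large cells of $Q_v(3r)$ are joined by a free path inside $Q_v(4r)$. Such a path has length less than $\lambda$. A box is \emph{clean} iff all its cells are regular.

Finally, a cell $v$ is \emph{exceptional} iff it starts a free monotone path of length $m$ or $Q_v(m)$ is not contained in a clean box. The map is \emph{typical} iff it has at most $\delta n^k/32$ exceptional cells.

\subsubsection*{Theoretical Analysis}

We show that a large solution yields a bundle, and that a bundle on a typical map can be shortened in many boxes.

\begin{lem}\label{lem:bundle}
If a solution with $\T\ge1/\varepsilon$ has more than $\delta n^k$ successful agents with slack at most $\varepsilon\T$, then the map has a bundle.
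\end{lem}

\begin{proof}
Consider the time windows $\{iL,\dots,iL+L-1\}$ for $0\le i<\lfloor\T/L\rfloor$. A window in which an agent does not traverse a shortest path with $L$ cells uses at least one unit of its slack. Since $\varepsilon\le1/(4L)$, each of the given agents traverses such a path in at least $\T/L-1-\T/(4L)\ge\T/(2L)$ windows. We obtain a multiset of at least $\delta n^k\T/(2L)$ shortest paths. Each cell lies on at most $\T$ of them, because it holds at most one agent at a time.

Keep each path independently with probability $K/(2\T)$. Then discard every kept path that contains a cell lying on more than $K$ kept paths. Given that a path is kept, the number of other kept paths through one of its cells is dominated by a binomial variable with mean $K/2$. By the Chernoff bound, this number reaches $K$ with probability at most $e^{-K/6}$. The path is thus discarded with probability at most $K^2e^{-K/6}\le1/2$. The expected number of remaining paths is at least $\delta n^kK/(8L)=\delta n^k/(8K)$, so in some outcome at least $N$ remain.
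\end{proof}

\begin{lem}\label{lem:typical}
The map is typical with probability at least $1-e^{-2\varepsilon n^k}$.
\end{lem}

\begin{proof}
Every exceptional cell belongs to one of four sets, each of expected size at most $\delta n^k/200$.
\begin{enumerate}
\item The cells that start a free monotone path of length $m$. Such a path becomes oriented under one of $2^k$ reflections, so (P1) applies.
\item The cells within $3R$ of the outside of $V$. There are at most $6kRn^{k-1}$ of them, and $n\ge1/\varepsilon$.
\item The cells $v$ of a box that does not contain $Q_v(m)$. They form a fraction of at most $2km/R$ of each box.
\item The cells that are not in the second set and whose box is not clean. Every cell $u$ of such a box has $Q_u(4r)\subseteq V$, and $u$ is regular if $Q_u(r)$ and $Q_u(4r)$ are good. So (P2) applies.
\end{enumerate}
The expected number of exceptional cells is therefore at most $\delta n^k/50$. Changing one cell affects the status only of cells within $2R$ of it, so it changes this number by at most $(5R)^k$. Since $1/32-1/50>1/100$, McDiarmid's inequality bounds the probability that the map is not typical by $\exp(-2(\delta/100)^2n^k/(5R)^{2k})$.
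\end{proof}

The next lemma is a detour argument in the style of Antal and Pisztora \cite{Antal96}.

\begin{lem}\label{lem:detour}
Let $s$ and $g$ be the ends of a free path with $L$ cells. Let $\pi$ be any path from $s$ to $g$ in $V$ with $f$ blocked cells, all of them regular. Then $d_\omega(s,g)\le|\pi|+\lambda f$.
\end{lem}

\begin{proof}
Let $v_1,\dots,v_f$ be the blocked cells of $\pi$ in order. They cut $\pi$ into free stretches $\pi_0,\dots,\pi_f$, where the inner ones may be empty. We arrange that, for each $i$, the last cell of $\pi_{i-1}$ and the first cell of $\pi_i$ are large and lie in $Q_{v_i}(3r)$.

The component of $s$ and $g$ has at least $L>(2r)^k$ cells and hence diameter at least $2r$. All its cells are thus large, including those of $\pi_0$ and $\pi_f$. Now let $0<i<f$. If $\|v_i-v_{i+1}\|_\infty\ge r+2$, the ends of $\pi_i$ are at least $r$ apart in the maximum norm, so both are large. They are adjacent to $v_i$ and $v_{i+1}$, respectively. Otherwise, replace $\pi_i$ by a single large cell of $Q_{v_i}(r)$. This cell also lies in $Q_{v_{i+1}}(3r)$.

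Since $v_i$ is regular, a free path of length less than $\lambda$ now joins $\pi_{i-1}$ to $\pi_i$. Concatenating all these paths proves the claim.
\end{proof}

Given a bundle, a \emph{passage} of a box is a maximal subpath of a bundle path inside the box that contains neither end of the bundle path. It begins and ends on the surface of the box. Since loads are at most one, the passages of a box have total weight at most $2kR^{k-1}\le R^k$. The \emph{gain} of the box is
\[
\frac1K\sum_{\text{passages }\sigma}\bigl(\mathrm{waste}(\sigma)-2kh\bigr).
\]
Replacing all passages of the box by street paths lowers the weighted length of the bundle by at least the gain. A box is \emph{useful} iff it is clean and has gain at least $\beta R^k$.

\begin{lem}\label{lem:useful}
For every bundle on a typical map, at least $\beta b$ boxes are useful.
\end{lem}

\begin{proof}
The pairs $(\pi,v)$ of a bundle path and one of its cells have total weight $NL/K\ge\delta n^k/8$. Delete a pair if $v$ is among the first or last $R^k$ cells of $\pi$. This removes a fraction $2R^k/L\le1/4$ of the weight. Also delete it if $v$ is exceptional, which removes weight at most $\delta n^k/32$. Weight at least $\delta n^k/16$ remains.

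For each remaining pair, $v$ lies on a passage of a clean box, since a box has only $R^k$ cells. The next $m$ moves of $\pi$ stay in this passage and are not monotone, so they have waste at least two. If a passage contains $i$ remaining pairs, at least $i/m$ of their positions on $\pi$ are congruent modulo $m$. The corresponding subpaths share no move. By the triangle inequality, the passage has waste at least $2i/m$.

The passages of clean boxes thus have weighted waste at least $\delta n^k/(8m)=4\beta n^k$. The terms $2kh$ subtract at most $b\cdot2kR^{k-1}\cdot2kh\le4k^2n^k/h\le2\beta n^k$, by (P2). So the clean boxes have total gain at least $2\beta n^k$. Those that are not useful contribute at most $\beta n^k$. No box has gain above $R^k$, since loads are at most one. Hence at least $\beta n^k/R^k\ge\beta b$ boxes are useful.
\end{proof}

\subsection{Locating Shortcuts with Tolls}

We now describe a procedure that receives only a map $\omega'$ and a demand $D$ whose pairs are connected in $\omega'$. It returns a set of boxes.

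A \emph{toll vector} is a function $\tau:V\to[0,\lambda]$, and we write $\tau(X)=\sum_{v\in X}\tau(v)$. Let $d^\tau(s,g)$ be the minimum of $|\pi|+\tau(\pi)$ over all paths $\pi$ from $s$ to $g$ that are free in $\omega'$. Define
\[
\Phi(\tau)=\frac1K\sum_{(s,g)\in D}d^\tau(s,g)-2\tau(V).
\]
This is the usual dual objective for routing $D$ with a penalty of $\lambda$ per unit of load above two, although we do not need duality. It is continuous on a compact set. Let $\tau^*$ be its lexicographically smallest maximizer. The procedure \emph{flags} every box $B$ with $\tau^*(B)\ge\beta/4$. We denote the set of flagged boxes by $F(\omega',D)$.

\subsubsection*{Theoretical Analysis}

We show that the procedure finds a fixed fraction of the planted shortcuts while flagging few boxes. It is essential that both bounds hold however sparse the shortcuts are.

\begin{lem}\label{lem:toll}
Let $\omega$ have a bundle with demand $D$, and let $J$ be a set of $j$ useful boxes. Let $\omega'$ arise from $\omega$ by freeing all street cells of the boxes in $J$. Then $|F(\omega',D)|\le Aj$ and $|F(\omega',D)\cap J|\ge j/A$.
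\end{lem}

\begin{proof}
Let $\Lambda=N(L-1)/K$ be the weighted length of the bundle. We bound $\Phi(\tau^*)$ from both sides.

Let $\tau^\circ$ equal $\lambda$ on the street cells of the boxes in $J$ and zero elsewhere. Take $(s,g)\in D$ and a path from $s$ to $g$ that is free in $\omega'$. Each of its cells that is blocked in $\omega$ has toll $\lambda$ and is regular in $\omega$, because useful boxes are clean. Lemma~\ref{lem:detour} gives $d^{\tau^\circ}(s,g)\ge d_\omega(s,g)$. The latter equals $L-1$, since the bundle consists of shortest paths. By (P2),
\begin{equation}\label{eq:low}
\Phi(\tau^*)\ge\Phi(\tau^\circ)\ge\Lambda-2\lambda j\cdot2kR^k/h\ge\Lambda-\beta R^kj/2 .
\end{equation}

Next, replace every passage of every box in $J$ by a street path with waste at most $2kh$. This gives walks that are free in $\omega'$, join the pairs of $D$, and have weighted length at most $\Lambda-\beta R^kj$. Counting repeated visits, their load is at most $1+R^k$ inside the boxes of $J$ and at most one elsewhere. Let $\tau_{\rm in}$ and $\tau_{\rm out}$ be the totals of $\tau^*$ inside and outside these boxes. Tolls are non-negative, so the walks give upper bounds on $d^{\tau^*}$, and
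\begin{equation}\label{eq:up}
\Phi(\tau^*)\le\Lambda-\beta R^kj+(R^k-1)\tau_{\rm in}-\tau_{\rm out}.
\end{equation}
Combining \eqref{eq:low} and \eqref{eq:up} yields
\begin{equation}\label{eq:key}
\tau^*(V)+\beta R^kj/2\le R^k\tau_{\rm in}.
\end{equation}

No box has total toll above $\lambda R^k$. So \eqref{eq:key} gives $\tau^*(V)\le\lambda R^{2k}j$, and at most $4\lambda R^{2k}j/\beta$ boxes are flagged. It also gives $\tau_{\rm in}\ge\beta j/2$. The flagged boxes of $J$ therefore carry toll at least $\beta j/4$, and there are at least $\beta j/(4\lambda R^k)$ of them. Both claims follow from $4\lambda/\beta\le R$.
\end{proof}

\begin{lem}\label{lem:count}
For every fixed $D$, the probability that the map is typical and has a bundle with demand $D$ is at most $e^{-\kappa n^k}$.
\end{lem}

\begin{proof}
Let $\Omega$ be the set of these maps, and fix one such bundle for each of them. Put $j=\lfloor\eta b\rfloor$. Since $b\ge(n/(2R))^k$, we have $\eta b\ge2\kappa n^k\ge1$. Hence $\kappa n^k\le j\le\beta b$.

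Let $Z$ be the sum of $\Pr(\omega)$ over all pairs $(\omega,J)$, where $\omega\in\Omega$ and $J$ is a set of $j$ useful boxes. Lemma~\ref{lem:useful} and the bound $\binom uj\ge(u/j)^j$ give
\[
Z\ge\Pr(\Omega)\,(\beta b/j)^j .
\]

Now group the pairs by the modified map $\omega'$ of Lemma~\ref{lem:toll}, and fix a map $\omega'$ that occurs. The set $F(\omega',D)$ is the same for all pairs in its group and has at most $Aj$ elements. Every $J$ in the group consists of $\lceil j/A\rceil$ elements of this set and $j-\lceil j/A\rceil$ further boxes. Since $\binom bi(j/b)^i\le(1+j/b)^b\le e^j$ for all $i$, the number of possible sets $J$ is at most
\[
2^{Aj}\binom{b}{j-\lceil j/A\rceil}\le2^{Aj}e^j(b/j)^{j-j/A}.
\]
Given $\omega'$ and $J$, the map $\omega$ agrees with $\omega'$ outside the street cells of $J$. There are at most $Aj$ of these cells, and all are free in $\omega'$. The possible maps $\omega$ thus have total probability at most $p^{-Aj}\Pr(\omega')$. Summing over $\omega'$ gives $Z\le(2/p)^{Aj}e^j(b/j)^{j-j/A}$.

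Comparing the two bounds on $Z$, and using $j/b\le\eta$ and (P3), we obtain
\[
\Pr(\Omega)\le\Bigl(e\beta^{-1}(2/p)^A(j/b)^{1/A}\Bigr)^j\le e^{-j}\le e^{-\kappa n^k}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Let $k\ge2$, $\qo\le q<q_c$, and $0<\delta\le1/2$. There is an $\varepsilon>0$ such that, for all $n\ge1/\varepsilon$, the map has the following property with probability at least $1-e^{-\varepsilon n^k}$: In every solution of every MAPF-DL instance on it with $\T\ge1/\varepsilon$, at most $\delta n^k$ successful agents have slack at most $\varepsilon\T$. If $q>\qo$, one can take $\varepsilon=\exp(-\delta^{-C})$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:bundle}, it suffices to bound the probability that a bundle exists. At most $X=(2L)^kn^k$ pairs of cells can be the ends of a path with $L$ cells. Since $\delta n^k/(8K)\le N\le n^k/K$, (P4) bounds the number of demands by
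\[
\binom{X+N}{N}\le\Bigl(\frac{2eX}{N}\Bigr)^N\le\bigl(16e\,2^kK^{2k+1}/\delta\bigr)^{n^k/K}\le e^{\kappa n^k/2}.
\]
By Lemmas~\ref{lem:typical} and~\ref{lem:count}, a bundle exists with probability at most
\[
e^{-2\varepsilon n^k}+e^{-\kappa n^k/2}\le2e^{-2\varepsilon n^k}\le e^{-\varepsilon n^k}.
\]

If $q>\qo$, then $m=O(\log(1/\delta))$ by (F1). So $h$, $R$, and $A$ are bounded by polynomials in $1/\delta$. Moreover, $\ln(1/\kappa)=O(A^2)$ and $K=O(\kappa^{-2})$. Hence $\ln(1/\varepsilon)\le\delta^{-C}$, and decreasing $\varepsilon$ only weakens the statement.
\end{proof}

The proof uses only vertex collisions between successful agents. The theorem therefore also holds if unsuccessful agents stay at their starts or move aside, which are the two alternatives mentioned in \cite{Ma18}. It also has a purely geometric consequence. A shortest path with $\ell\ge2\T$ cells carries $\ell-\T\ge\ell/2$ agents with slack zero in single file. On the maps of the theorem, any family of disjoint shortest paths with at least $2\lceil1/\varepsilon\rceil$ cells each thus covers at most $2\delta n^k$ cells.

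\section{Maps with Few Obstacles}

This section shows that the threshold $\qo$ in Theorem~\ref{thm:upper} is exact. We first place the agents ourselves and then consider randomly placed agents. For $q<\qo$, we put $q'=(q+\qo)/2$.

\subsection{Convoys}

A \emph{lane} is a free oriented path. Every subpath of a lane is a shortest path, so agents with slack zero can follow each other along it. We therefore look for many disjoint lanes.

\subsubsection*{Theoretical Analysis}

The following lemma is the sprinkling argument of Aizenman et al.\ \cite{ACCFR83}.

\begin{lem}\label{lem:sprinkle}
Let $q<\qo$ and $X,Y\subseteq W\subseteq V$, and call a lane from $X$ to $Y$ inside $W$ a crossing. Suppose that, for blocking probability $q'$, the probability that no crossing exists is at most $Ce^{-cz}$. Then, for blocking probability $q$, there are at least $c'z$ disjoint crossings with probability at least $1-Ce^{-cz/2}$. Here $c'>0$ depends only on $c$, $q$, and $q'$.
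\end{lem}

\begin{proof}
Put $\zeta=(q'-q)/(1-q)$ and $c'=c/(2\ln(1/\zeta))$. Blocking each free cell independently with probability $\zeta$ raises the blocking probability from $q$ to $q'$. If there are fewer than $c'z$ disjoint crossings, Menger's theorem gives fewer than $c'z$ free cells that meet all crossings. All of them become blocked with probability at least $\zeta^{c'z}=e^{-cz/2}$. So this case has probability at most $Ce^{-cz}/e^{-cz/2}$.
\end{proof}

\begin{thm}\label{thm:convoy}
Let $k\ge2$ and $q<\qo$. With probability at least $1-Ce^{-cn^{k-1}}$, for every $\T\le n/4$ the map has an instance with at least $cn^k$ agents of slack zero that can all be successful together.
\end{thm}

\begin{proof}
Some level contains a set $X$ of at least $\lfloor n/2\rfloor^{k-1}/k$ cells of $\{1,\dots,\lfloor n/2\rfloor\}^k$. Every oriented path of length $\lfloor n/2\rfloor$ from $X$ stays in $V$. By (F3) for $q'$ and Lemma~\ref{lem:sprinkle}, there are $cn^{k-1}$ disjoint lanes of this length with the claimed probability. Place an agent on each of the first $\lfloor n/2\rfloor+1-\T\ge n/4$ cells of each lane, with its goal $\T$ cells further along. All agents advance in every step and never collide.
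\end{proof}

\subsection{Randomly Placed Agents}

Let $k=2$. Ma et al.\ place each agent at random so that its slack is at most two. We make this precise as follows. A pair of cells is \emph{admissible} iff its distance is $\T-2$, $\T-1$, or $\T$. A \emph{benchmark instance} draws $M$ agents one after another. Each receives a uniformly random admissible pair whose start is not an earlier start and whose goal is not an earlier goal. The process ends early if no such pair is left.

Such agents have to cross each other. We use two families of lanes, in the manner of row-column routing on a mesh and of the percolation highways of \cite{Franceschetti07}. A \emph{crossbar of size $u$} consists of $u$ disjoint \emph{first lanes} and $u$ disjoint \emph{second lanes}, all running from level $\lceil n/10\rceil$ to level $\lfloor19n/10\rfloor$. Every first lane must share a cell with every second lane on some level in $[0.9n,1.1n]$.

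For $n\le\T\le3n/2$ and large $n$, the crossbar \emph{serves} a pair $(s,g)$ iff $s$ lies on a first lane on an even level $\ell\in[0.2n,0.3n]$ and $g$ lies on a second lane on level $\ell+\T-1$. An agent with this pair follows its first lane to such a shared cell, waits there once, and follows its second lane to $g$. Its route is oriented, so $d_\omega(s,g)=\T-1$. The pair is thus admissible, and the agent arrives at time $\T$.

\subsubsection*{Theoretical Analysis}

We show that the single wait prevents all collisions and that large crossbars exist.

\begin{lem}\label{lem:parity}
Agents whose pairs are served by one crossbar, and who have distinct starts and distinct goals, do not collide.
\end{lem}

\begin{proof}
Every move raises the level, so no two agents exchange cells. Consider an agent that starts on the even level $\ell$. At time $t$ it is on level $\ell+t$ if it has not yet waited, and on level $\ell+t-1$ otherwise. Suppose that two agents occupy one cell at time $t$. By parity, either both have waited or neither has. They therefore started on the same level. If neither has waited, they are on the same first lane and have the same start. If both have waited, they are on the same second lane and have the same goal. Both cases are excluded.
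\end{proof}

\begin{lem}\label{lem:crossbar}
Let $k=2$ and $q<\qo$. The map has a crossbar of size at least $cn$ with probability at least $1-Ce^{-cn}$.
\end{lem}

\begin{proof}
We may assume that $n$ is large. We first work on $\mathbb Z^2$ with blocking probability $q'$ and chain lanes as in \cite{Durrett84}. Take $\alpha$ from (F4) for $q'$, and put $\Delta=n/20$ and $w=\alpha\Delta/8$. The offsets of two oriented paths on one level differ by an even number, which changes by at most two per level. So two oriented paths that exchange their order share a cell.

Fix a line that has offset $z+\alpha\ell$ on level $\ell$. By (F4), the following two events hold with probability at least $1-Ce^{-cn}$.
\begin{enumerate}
\item Some lane runs from level $0$ and offset at most $z$ to level $2n$ and offset at least $z+2\alpha n-w/2$.
\item No lane of length $t\le2n$ that starts on a level in $[0,2n]$ with offset in $[z-5n,z+5n]$ raises the offset by more than $\alpha t+w/2$.
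\end{enumerate}
The second event is automatic for $t\le w/2$. For larger $t$ we use a union bound over $O(n^3)$ choices of the starting cell and of $t$. Apply the second event to the parts of the lane in the first event before and after level $\ell$. This shows that its offset on level $\ell$ lies in $[z+\alpha\ell-w,\,z+\alpha\ell+w/2]$. The lane thus stays within $w$ of the line. By symmetry, the same holds for lines of slope $-\alpha$.

Let $f$ be the zigzag function on $[0,2n]$ with slopes $\pm\alpha$, corners at the odd multiples of $\Delta$, and $f(n\pm\Delta)=\pm\alpha\Delta$. Take a lane as above for the line through each of its 21 pieces. The lanes of consecutive pieces are strictly ordered on levels more than $\Delta/8$ away from their common corner, and their order differs on the two sides. They thus share a cell within $\Delta/8$ levels of the corner. Switching lanes at these cells gives a lane whose offset is within $w+2\alpha\Delta/8<\alpha\Delta/2$ of $f$.

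Let $W_+$ consist of the cells with level $\ell\in[n/10,19n/10]$ and offset within $\alpha\Delta/2$ of $f(\ell)$. Define $W_-$ likewise with $-f$. All these offsets have absolute value at most $3n/40$, so both sets lie in $V$. By the above and by symmetry, each set contains a lane from its lowest to its highest level with probability at least $1-Ce^{-cn}$. For blocking probability $q$, Lemma~\ref{lem:sprinkle} gives $cn$ disjoint such lanes in each set with the claimed probability.

Every lane in $W_+$ has negative offset on the level nearest to $n-\Delta$ and positive offset on the level nearest to $n+\Delta$. For $W_-$ the signs are reversed. So each lane of $W_+$ shares a cell with each lane of $W_-$ between these levels.
\end{proof}

\begin{thm}\label{thm:bench}
Let $k=2$, and consider integer deadlines $\T\in[n,3n/2]$.
\begin{itemize}
\item[(a)] Let $q<\qo$. With probability at least $1-Ce^{-cn}$, the map has the following property. For every $\gamma\in(0,1)$, all but at most $\gamma n$ of these deadlines, and every $M\le n^2$, the benchmark instance has a solution with at least $c\gamma M$ successful agents with probability at least $1-e^{-c\gamma M}$.
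\item[(b)] Let $\qo\le q<q_c$. With probability tending to one, every solution of every benchmark instance on the map, for any of these deadlines and any $M$, has $o(n^2)$ successful agents. If $q>\qo$, it has $O(n^2/(\log n)^c)$ successful agents.
\end{itemize}
\end{thm}

\begin{proof}
(a) We may assume that $n$ is large. Take a crossbar of size $u\ge cn$ from Lemma~\ref{lem:crossbar}. Let $H\ge n/25$ be the number of even levels in $[0.2n,0.3n]$. For each deadline, the crossbar serves $Hu^2$ pairs. Every cell is the start of at most $u$ of them and the goal of at most $u$ of them.

Each of the $n^4$ pairs of cells is admissible for at most three deadlines. So all but at most $\gamma n$ deadlines have at most $3n^3/\gamma$ admissible pairs. Fix such a deadline, and consider the first $M'=\min\{M,\lfloor Hu/4\rfloor\}\ge cM$ agents. When one of them is drawn, at least $Hu^2-2uM'\ge Hu^2/2$ served pairs are still available. Whatever the earlier draws were, it is therefore served with probability at least $\gamma Hu^2/(6n^3)\ge c\gamma$. The number of served agents thus dominates a binomial variable with mean at least $c\gamma M$. The claim follows from the Chernoff bound and Lemma~\ref{lem:parity}.

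(b) All agents have slack at most two. Theorem~\ref{thm:upper} thus applies for every fixed $\delta$ once $n$ is large. If $q>\qo$, we apply it with $\delta=(\frac12\ln n)^{-1/C}$, for which $\varepsilon=n^{-1/2}$.
\end{proof}

\section{Conclusions and Future Work}

We determined for which blocking probabilities $q<q_c$ a random grid can carry a positive density of agents over long distances with sublinear slack. In every dimension $k\ge2$, this is possible exactly when $q<\qo$. In the plane, one wait per agent then suffices for a constant fraction of randomly placed agents, for most deadlines in $[n,3n/2]$. From $\qo$ on, every placement of positive density needs slack linear in the deadline.

Four questions remain open: (1) What is the true order of the number of successful agents for $q>\qo$? We expect a polynomial loss but prove only a power of a logarithm. (2) Does Theorem~\ref{thm:bench}(a) hold for every deadline, and in particular for $5n/4$? An $O(n^3)$ bound on the number of admissible pairs would suffice. (3) Does it extend to $k\ge3$? (4) Is the threshold visible in the running times of MAPF-DL solvers on maps of practical size?

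\end{document}
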